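# On the Distributions Generated by a Semi-Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Markov equivalent causal models entail the same conditional independences, but they need not generate the same distributions. We determine which members of a class generate the most, for acyclic models with unrestricted latent variables and observed variables on arbitrary finite state spaces. The answer depends only on a *confounding pattern*: the arrowheads on those edges of the marginal dependency graph whose ends are linked by definite bidirected edges. Among members with a common causal order, each pattern has a greatest model, and that model generates all the distributions of an arbitrary member exactly when its pattern contains the member's pattern. With no assumption on order, the maximal sets of distributions in the class correspond one to one with the maximal patterns. There can be $2^{\Theta(n^2)}$ of them on $n$ observed variables. Whether a single member generates the distributions of the whole class can be decided in polynomial time.

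## 1 Introduction

A scientist who proposes a causal model must also ask which other models could have produced the data. Constraint-based discovery [15] answers with an equivalence class, consisting of all models that entail the observed conditional independences. Without latent variables this answer is final, because Markov equivalent models generate the same distributions [17].

With latent variables, models that entail the same independences among the observables are called **semi-Markov equivalent**. Such a class is infinite. Desjardins [4] asked for a finite subset that captures its variability, and for a way to construct that subset from the marginal dependency graph. He divided the class according to inducing path graphs and studied the minimal models in each part. He closed by observing that members of one class can generate different distributions, and that one would like to tell them apart by observation.

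The independences of a class are now well understood [1, 13, 19, 20]. Much less is known about its distributions, which also obey other equalities and inequalities. Evans [5] showed that the distributions of a model depend only on a finite structure over the observables, and later studied when they are those of a latent-free model [7]. Sufficient rules for equivalence appear in [2, 5, 8]. For a fixed causal order, Ansanelli, Wolfe and Spekkens [2] determined all inclusions between models with three observed variables, and some of those with four. Equivalence has been characterized under a parametric assumption, for linear non-Gaussian models [3]. For local independence graphs, every Markov equivalence class has a greatest graph [10]. This suggests asking whether a semi-Markov class has a member that can imitate all the others.

In this paper we describe the top of every semi-Markov equivalence class, for any number of variables. We construct the smallest family of members such that every member, whatever its latent structure, is imitated by one model in the family. The family is unique up to distribution equivalence. For members with a common causal order, we also obtain a graphical invariant that can only grow when the set of distributions grows. It discriminates between models that no independence test can separate.

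## 2 Formal preliminaries

A **causal model** $G$ is a directed acyclic graph (DAG) over a set $V$ of $n$ observed variables and any number of latents. We write $\mathcal D(G)$ for the set of distributions over $V$, on finite state spaces of any size, that are margins of distributions satisfying the Markov condition for $G$. The latent state spaces are unrestricted. A model $H$ **dominates** $G$ if $\mathcal D(G)\subseteq\mathcal D(H)$. The two are **distribution equivalent** if the sets are equal.

By [5], we may describe a model by a DAG over $V$ together with a family of **faces**, which are the sets of observables having a common latent source. Singletons and subsets of faces are faces. A distribution lies in $\mathcal D(G)$ exactly when it has a **realization** of the following form. There are independent latents, one for each maximal face, and each $X_v$ is a function of the **inputs** of $v$: its observed parents and the latents of the maximal faces containing $v$. The latents may be taken finite [14].

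We write $a\leftrightarrow b$, and call $a$ and $b$ **siblings**, when $a\ne b$ and $\{a,b\}$ is a face. A pair may carry both a directed and a bidirected edge. The notation $a\ast\!\!\to b$ means $a\to b$ or $a\leftrightarrow b$. Every variable is its own ancestor.

A **collider walk** has two arrowheads at each interior vertex. A single edge counts as one. Removing repetitions turns a collider walk between distinct vertices into a collider path, without losing an arrowhead at either end. An **inducing path** is a collider path whose vertices are all ancestors of an endpoint. If it has no arrowhead at one endpoint, that endpoint is an ancestor of the other.

The **inducing path graph** (IPG) and the **maximal ancestral graph** (MAG) of $G$ both join the pairs connected by an inducing path. The IPG has an arrowhead wherever such a path has one. The MAG has $a\to b$ if $a$ is an ancestor of $b$, and $a\leftrightarrow b$ if neither is an ancestor of the other. Read as a model, the MAG is semi-Markov equivalent to $G$, and it has no inducing path between nonadjacent vertices [13].

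We fix a semi-Markov equivalence class and call its models **members**. Its **marginal dependency graph** $P$ has the adjacencies and arrowheads common to the MAGs of all members. Unless another graph is named, "adjacent" refers to $P$. An edge of $P$ is **definite** if it has two arrowheads and **free** if it has none. A **free component** is a connected component of the free edges.

We use four known facts.

* **F1** [12]. Let $Z$ contain $a$, $b$ and all ancestors of its own elements. Then $Z\setminus\{a,b\}$ d-separates $a$ and $b$ if and only if no collider path joins them inside $Z$.
* **F2** [16]. Equivalent MAGs have the same unshielded colliders. Two MAGs with the same adjacencies are equivalent if each nonadjacent pair has a set that separates it in both. (One separating set determines the status of every unshielded triple and discriminating path with those endpoints.)
* **F3** [18, 19]. Each free component is chordal, and every edge between two of its vertices is free. If $a\leftrightarrow b$ is definite and $c$ lies in the free component of $b$, then $a\leftrightarrow c$ is a definite edge.
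* **F4** [19]. Make every edge of $P$ with one arrowhead directed, and orient the free edges acyclically with no unshielded collider among them. The result is a MAG of the class.

## 3 Variability of the distributions

### 3.1 Confounding patterns

We call a MAG $M$ obtained from F4 a **reference graph**. These are the loyal equivalent graphs of [20], and their bidirected edges are exactly the definite ones. A model **follows** $M$ if each of its directed edges is an edge of $M$.

Every member follows some reference graph. To see this, orient the free edges by a causal order of the member. The middle vertex of an unshielded triple of free edges is a noncollider in the member's MAG, by F2, so it precedes one of the ends. Hence F4 applies. The resulting reference graph is followed by *all* members compatible with that order. If $P$ has no free edge, one reference graph serves the whole class.

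Given $M$, write $a\le b$ if $a$ is an ancestor of $b$ in $M$, and write ${\downarrow}S$ for the set of ancestors of $S$ in $M$. Adjacent vertices are incomparable exactly when their edge is definite.

A graph $J$ is **closed** for $M$ if it arises from $M$ by making some directed edges bidirected, and it satisfies the following rule.

> **Rule R.** If $u\leftrightarrow y$ and $v\ast\!\!\to y$, with $y<u$ and $v\ne u$, then $v$ is adjacent to $u$. If moreover $v\leftrightarrow y$, then $v\leftrightarrow u$.

Rule R is a local form of the consistency rules for IPGs in [4], with ancestry read from $M$. Note that $M$ is closed for itself. The **full expansion** $U(J)$ is the model whose directed edges are those of $J$ and whose faces are the bidirected cliques of $J$.

Let $G$ be a member that follows $M$. Its **closure** $\mathrm{cl}_M(G)$ is obtained from $M$ by making $y\to u$ bidirected whenever $G$ has a bidirected path from $y$ to $u$ inside ${\downarrow}u$.

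The **blocks** of $P$ are the connected components of its definite edges, singletons included. An edge is **inner** if its ends lie in one block, and **outer** otherwise. The **confounding pattern** $\pi(J)$ of a closed graph is the set of arrowheads on its inner edges. We put $\pi_M(G)=\pi(\mathrm{cl}_M(G))$.

### 3.2 The greatest model of a pattern

Our main result says that confounding on outer edges adds no distributions to a full expansion, while confounding on inner edges can never be imitated without it. All proofs are in the appendix.

**Theorem 1** *Let $M$ be a reference graph and let $J$ be closed for $M$.*

*(a) $U(J)$ is a member whose IPG and closure are both $J$. The set $\mathcal D(U(J))$ depends only on the pattern $\pi=\pi(J)$, and not otherwise on $J$ or $M$. We denote it by $\mathcal D(\pi)$.*

*(b) For every member $G$ that follows $M$, the graph $\mathrm{cl}_M(G)$ is closed, and*
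$$\mathcal D(G)\subseteq\mathcal D(\pi(J))\iff \pi_M(G)\subseteq\pi(J).$$

There is no condition on the latent structure of $G$. It may have embedded or causally connected latents, pairs that are both confounded and joined by an edge, and constraints other than independences.

**Corollary 2** *Let $G$ and $H$ be members that follow the same reference graph $M$, as members with a common causal order do. If $H$ dominates $G$, then $\pi_M(G)\subseteq\pi_M(H)$. If they are distribution equivalent, their patterns are equal.*

Indeed, $\mathcal D(G)\subseteq\mathcal D(H)\subseteq\mathcal D(\pi_M(H))$, and Theorem 1(b) applies.

The separation does not depend on unfaithful distributions. For fixed state spaces $\mathcal D(H)$ is compact, because the latents can be given bounded size [14]. Once every variable has at least two states, the strictly positive faithful distributions of $G$ are dense among all its distributions [9]. So whenever $H$ fails to dominate $G$, it fails on such a distribution.

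## 4 Constructing the dominant alternatives

We now drop the assumption of a common order. A **pattern of the class** is the pattern of a graph closed for any reference graph. It is **maximal** if no other pattern of the class contains it.

**Theorem 3** *Every member $G$ satisfies $\mathcal D(G)\subseteq\mathcal D(\pi)$ for some maximal pattern $\pi$. For distinct maximal patterns, neither set of distributions contains the other. Hence the maximal sets among all $\mathcal D(G)$ in the class correspond one to one with the maximal patterns.*

One full expansion for each maximal pattern therefore gives a family in which every member finds a dominating model. Any other family of members with this property must contain a distribution equivalent copy of each of them. We call this family the **basis** of the class. To construct it, list the completions of $P$ allowed by F4 and Rule R, keep one for each maximal pattern, and place a latent on each maximal bidirected clique.

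**Theorem 4** *(a) The largest size of a basis on $n$ observed variables is $2^{\Theta(n^2)}$.*

*(b) Given $P$, one can decide in time polynomial in $n$ whether some member dominates all the others. If so, one can find the IPG of such a member in polynomial time.*

### 4.1 Example

Take variables $z$, $w$, $y_1,\dots,y_m$ and $k$ pairs $u_j,u_j'$, where $m\ge2$ and $k\ge1$. Let $u$ range over the $2k$ paired variables. Let $M$ have the edges
$$z\to y_i,\qquad z\to u,\qquad y_i\to u,\qquad w\leftrightarrow y_i,\qquad w\leftrightarrow u,$$
and a bidirected edge between any two paired variables from different pairs.

The nonadjacent pairs are $\{z,w\}$, $\{y_i,y_l\}$ and $\{u_j,u_j'\}$. None is joined by an inducing path, so $M$ is a MAG. Every arrowhead lies in an unshielded collider. Thus $M$ is the only reference graph, and all variables except $z$ form one block.

The only inner edges that can change are the edges $y_i\to u$. Rule R forbids $u_j\leftrightarrow y_i\leftrightarrow u_j'$, and it allows every choice that avoids this configuration. A maximal pattern therefore chooses one of $u_j,u_j'$ for each $i$ and $j$. The basis has exactly $2^{mk}$ models.

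To see how data can reveal the choice, suppose $y_1\leftrightarrow u_1$. Let $y_1$ share a long random string $s_0$ with $u_1$ and another, $s_1$, with $w$. The variable $u_1$ displays $s_0$, and $w$ displays $s_1$. The variable $y_1$ displays $s_0\oplus s_1$, copies a fair bit from $z$, and also displays $s_1$ when that bit is 1.

A rival member in which $y_1$ and $u_1$ share no latent cannot hide the difference. Since $w$ does not know the bit, $s_1$ must always be available to $y_1$. But then $u_1$ cannot find $s_0$ when the bit is 0. The proof of Theorem 1 makes this argument work in an arbitrary member.

## 5 Conclusion

The distributions of an infinite semi-Markov equivalence class are captured by a finite basis, which is unique up to distribution equivalence and can be read from the marginal dependency graph. A researcher who wants to know whether any member explains a distribution need only examine the basis. Among members with a common causal order, confounding inside a block has observable consequences even where independences leave it undetermined.

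We have not classified all members up to distribution equivalence: two members with the same pattern may generate different subsets of $\mathcal D(\pi)$. For an arbitrary member, the criterion of Theorem 1(b) is proved only under a common reference graph. Our separating distributions also use large state spaces, and we make no claim about binary variables.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

We begin with some graphical properties.

**Lemma 5** *Let $G$ be a member that follows $M$, let $J$ be closed for $M$, and let $a\neq b$.*

*(a) If $G$ or $J$ has a collider walk between $a$ and $b$ inside ${\downarrow}\{a,b\}$, then $a$ and $b$ are adjacent.*

*(b) If $J$ has a bidirected walk between $a$ and $b$ inside ${\downarrow}\{a,b\}$, then $a\leftrightarrow b$ in $J$.*

*(c) We have $a\leftrightarrow b$ in $\mathrm{cl}_M(G)$ if and only if $G$ has a bidirected walk between them inside ${\downarrow}\{a,b\}$. The graph $\mathrm{cl}_M(G)$ is closed.*

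*(d) If $c\leftrightarrow d$ is an outer edge of $J$ with $c<d$, then $c'\leftrightarrow d$ and $c'<d$ for every $c'$ in the block of $c$.*

**Proof:** (a) Let $Z={\downarrow}\{a,b\}$ and suppose $a,b$ are nonadjacent. A collider path of $M$ between them inside $Z$ would be inducing, so there is none. By F1, $Z\setminus\{a,b\}$ separates them in $M$, and hence in $G$. By F1 again, $G$ has no such path.

If $J$ has one, take a shortest. An interior vertex lying below one of its neighbors on the path could be bypassed by Rule R. So there is no such vertex, and all interior arrowheads are already in $M$. This is a contradiction.

(b) The vertices are adjacent by (a). If they are incomparable, their edge is definite. If $a<b$, take a shortest bidirected path inside ${\downarrow}b$. An interior neighbor of $b$ could be bypassed by Rule R, so the path is a single edge.

(c) The first statement holds by definition for comparable adjacent pairs, and by (a) for nonadjacent pairs. For a definite edge, an inducing path of $G$ has arrowheads at both ends, so it is bidirected.

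Now suppose $u\leftrightarrow y$ and $v\ast\!\!\to y$ in the closure, with $y<u$ and $v\ne u$. If $v\leftrightarrow y$, joining the two bidirected walks gives $v\leftrightarrow u$. If $v\to y$, an inducing path of $G$ between $v$ and $y$ has an arrowhead at $y$. Joining it to the walk from $y$ to $u$ gives adjacency, by (a).

(d) If $c'\leftrightarrow c$ is definite, Rule R gives $c'\leftrightarrow d$. This edge is outer, so its ends are comparable. The case $d<c'$ would give $c<c'$, so $c'<d$. Continue along the definite edges of the block. $\square$

The next two lemmas construct realizations. Their mechanisms are known. Letting one variable recompute another underlies the edge-adding rule of [8], and resampling latents underlies the face-splitting rules of [2, 5].

**Lemma 6** *Let $J$ be closed for $M$. Let $G$ be any model that follows $M$ and whose sibling pairs are all bidirected in $J$. Then $U(J)$ dominates $G$.*

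**Proof:** Take a realization in $G$. Make each of its latents part of the latent of a maximal face of $U(J)$ containing the original face. We claim that if $a=b$, or if $a<b$ and $a\leftrightarrow b$ in $J$, then $X_a$ is a function of the inputs of $b$ in $U(J)$.

Use induction on $a$ along $\le$. By Rule R, every maximal bidirected clique containing $a$ contains $b$, so $b$ has all the latents of $a$. A parent $p$ of $a$ in $G$ satisfies $p<b$ and is adjacent to $b$, by Rule R when $a\ne b$. Either $p\to b$ in $J$, or $p\leftrightarrow b$ and induction applies. This proves the claim. The case $a=b$ gives a realization in $U(J)$. $\square$

By F3, each free component either lies within one block or consists of singleton blocks. Hence the inner edges of one reference graph and the outer edges of another together form a reference graph.

**Lemma 7** *Let $J$ be closed for $M$, and let the reference graph $M'$ agree with $M$ on inner edges. Let $J'$ have the inner edges of $J$ and the outer edges of $M'$. Then $J'$ is closed for $M'$, and $\mathcal D(U(J'))=\mathcal D(U(J))$.*

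**Proof:** We first remove the bidirected outer edges. Choose such an edge $c\leftrightarrow d$, with $c<d$ and $d$ minimal. Let $C$ be the block of $c$, and let $D$ be the set of siblings of $C$ outside $C$.

All of $C$ lies below $d$ by Lemma 5(d), so no bidirected outer edge has its upper end in $C$. By Lemma 5(d) again, every element of $C$ is below, and a sibling of, every element of $D$. By Rule R, $D$ is a bidirected clique.

Let $J_1$ be $J$ with all edges between $C$ and $D$ directed toward $D$. No bidirected edge of $J_1$ leaves $C$, so $J_1$ still satisfies Rule R. By Lemma 6, $U(J)$ dominates $U(J_1)$.

For the converse, take a realization in $U(J)$. Let $\lambda$ collect the latents of the maximal faces that meet $C$. These faces lie in $C\cup D$. Let $Q$ be the set of parents of $C$ outside $C$. For a joint value $x$, let $F_x$ be the event that the equations of the variables in $C$ hold when all observables are set to $x$. This is an event about $\lambda$, and it depends only on $x_{C\cup Q}$. By acyclicity,
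$$\Pr(X=x)=\Pr(F_x)\,\Pr(\text{the other equations hold at }x\mid F_x).$$

Now let $C$ use an independent copy of $\lambda$. Let $D$ read $X_{C\cup Q}$ and use a shared seed to draw $\lambda$ from its law given $F_x$. The displayed formula is unchanged.

This is a realization in $U(J_1)$ with added edges from $Q$ to $D$. By Rule R those edges belong to $M$, so Lemma 6 places the distribution in $\mathcal D(U(J_1))$. Repeating the step removes all bidirected outer edges.

It remains to pass from $M$ to $M'$. These graphs differ only on free edges between singleton blocks, whose ends now have no siblings. Reorienting them does not affect Rule R.

Write the models before and after reorientation as DAGs, with a latent for each maximal face of size at least two. An unshielded collider using a reoriented edge would be an unshielded collider of $M$ or $M'$. By F2 this is impossible for a free edge. The two DAGs thus have the same adjacencies and unshielded colliders. They generate the same distributions [17]. $\square$

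We turn to distributions that separate models. A variable **displays** a quantity if that quantity is a component of its value. A variable that displays nothing is constant. We first build a bit that reaches one end of a definite edge and is hidden from the other end. Parities along collider paths are a standard device; see for instance [6].

**Lemma 8** *Let $G$ and $H$ be members, and let $y\leftrightarrow w$ be definite. Then $G$ can generate a collection $\zeta$ of bits, at most one at each variable, with a fair bit $R$ at $y$, that has the following property. Suppose the variables display $\zeta$ and some further components, and the further components at variables other than $y$ are jointly independent of $\zeta$. Then in every realization in $H$, the bit $R$ is independent of the inputs of $w$.*

**Proof:** Let $G$ follow $M$. Add the edge $y\to w$ to $G$. The resulting model $G^+$ is acyclic, and it is not a member because $y$ is now an ancestor of $w$. Every inducing path of $G$ remains inducing in $G^+$, and every separation in $G^+$ holds in $G$. So by F2, $G^+$ has an inducing path $\gamma$ between nonadjacent vertices $a$ and $b$. Put $Z={\downarrow}\{a,b\}$ and $S=Z\setminus\{a,b\}$.

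Suppose $\gamma$ uses the new edge. Then $y$ is an endpoint, so all of $\gamma$ lies in $Z$. Replacing the new edge by a bidirected inducing path of $G$ between $y$ and $w$ contradicts Lemma 5(a).

Thus $\gamma$ is a collider path of $G$. By Lemma 5(a), it has vertices outside $Z$. Each of them reaches $\{a,b\}$ by a directed path only through the new edge, so it is an ancestor of $y$ in $G$. It follows that $y\notin Z$ and $w\in Z$.

The set $S$ separates $a$ from $b$ in every member. View $H$ as a DAG with its latents. We claim that some $x\in\{a,b\}$ is d-separated, given $S$, from all inputs of $w$ outside $S$. Here a vertex counts as connected to itself.

If $w\in\{a,b\}$, take $x$ to be the other one, since an open walk to an input would extend to $w$. If $w\in S$, open walks from both $a$ and $b$ to inputs of $w$ would join at the collider $w$ and connect $a$ to $b$. This proves the claim. As $x$ is also separated from the other endpoint, $X_x$ is independent of the inputs of $w$ given $X_{Z\setminus\{x\}}$.

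Follow $\gamma$ from $x$ to its first vertex $p$ outside $Z$, and give the edges traversed independent fair bits $e_0,\dots,e_r$. The vertex $x$ displays $e_0$, and the $j$-th interior vertex displays $e_{j-1}\oplus e_j$. The vertex $p$ displays $R=e_r$, which is copied along a directed path to $y$. That path lies outside $Z$. The model $G$ generates these bits, since every edge traversed is bidirected except possibly a first edge out of $x$.

The bit $R$ is a function of $X_Z$, so it is independent of the inputs of $w$ given $X_{Z\setminus\{x\}}$. It is also independent of $X_{Z\setminus\{x\}}$. The two statements together prove the lemma. $\square$

The next lemma uses the hidden bit to decide whether a long string is revealed. Its entropy argument is in the spirit of information causality [11].

**Lemma 9** *Let $G$ and $H$ be members. Suppose $G$ has a walk*
$$u\ast\!\!\to b_1\leftrightarrow\cdots\leftrightarrow b_k\leftrightarrow w,$$
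*where $u\ne w$ and neither lies in $B=\{b_1,\dots,b_k\}$. Suppose some $y=b_i$ is joined to $w$ by a definite edge. Suppose also that in $H$:*

1. *no element of $B$ is a sibling of $u$;*
2. *no element of $B$ is a child of $u$ or of $w$;*
3. *there is no directed edge between $u$ and $w$.*

*Then $H$ does not dominate $G$.*

**Proof:** Generate $\zeta$ and $R$ by Lemma 8. Independently, give the steps of the walk independent uniform strings $s_0,\dots,s_k$ of $N=5n+1$ bits. In addition to $\zeta$:

* $u$ displays $s_0$;
* each $b_j$ displays $s_{j-1}\oplus s_j$;
* $w$ displays $T=s_k$;
* $y$ also displays $R\,s_i$.

A vertex visited more than once displays one string for each visit. This distribution lies in $\mathcal D(G)$. Let $h$ collect the $k$ differences. Then $T$, $h$ and $\zeta$ are independent.

Suppose $H$ realizes the distribution. Let $\alpha$ collect the latents among the inputs of $u$, and let $\beta$ collect all other latents. Let $E$ consist of the inputs of $w$ that are not in $\alpha$. Then $T$ is a function of $(E,\alpha)$.

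By conditions 1 and 2, and induction along a causal order of $H$, the vector $X_B$ is a function of $(\beta,\zeta)$. By condition 3, so is $E$.

Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in bits, with a subscript $r$ for conditioning on $R=r$. Since $\alpha$ and $\beta$ are independent, $\mathsf I(\alpha;\beta\mid\zeta)\le\mathsf H(\zeta)\le n$. Since $R$ is a fair bit in $\zeta$,
$$\mathsf I_r(\alpha;\beta\mid\zeta)\le2n\qquad(r=0,1).$$

When $R=1$, the string $T$ is determined by $X_B$, and hence by $(\beta,\zeta)$. Therefore
$$\mathsf H_1(T\mid E)\le n+\mathsf H_1(T\mid E,\zeta)=n+\mathsf I_1(T;\alpha\mid E,\zeta)\le n+\mathsf I_1(\beta;\alpha\mid\zeta)\le3n.$$

When $R=0$, the observed parents of $u$ are determined by $(h,\zeta)$, by condition 3. So $s_0$, and with it $T$, is a function of $(\alpha,h,\zeta)$. As $h$ is a function of $(\beta,\zeta)$,
$$\mathsf I_0(T;\beta\mid h,\zeta)\le\mathsf I_0(\alpha;\beta\mid h,\zeta)\le\mathsf I_0(\alpha;\beta\mid\zeta)\le2n.$$
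Since $\mathsf H_0(T\mid h,\zeta)=N$, this gives
$$\mathsf H_0(T\mid E)\ge\mathsf H_0(T\mid\beta,\zeta)\ge N-2n>3n.$$

But $(T,E)$ is a function of the inputs of $w$. By Lemma 8 it is independent of $R$, so $\mathsf H_0(T\mid E)=\mathsf H_1(T\mid E)$. This is a contradiction. $\square$

**Proof of Theorem 1:** (a) By Lemma 5(a) and F1, each nonadjacent pair $a,b$ is separated by ${\downarrow}\{a,b\}\setminus\{a,b\}$ in both $U(J)$ and $M$. Adjacent pairs are joined by an edge of $U(J)$. So $U(J)$ is a member, by F2.

Its closure is $J$ by Lemma 5(b). If $y<u$, an inducing path between them with an arrowhead at $y$ is bidirected and lies in ${\downarrow}u$. Hence its IPG is also $J$.

Suppose $J_1$ and $J_2$ are closed for $M_1$ and $M_2$ and have the same pattern. Lemma 7 lets us give both the outer edges of $M_2$ without changing their distributions. They then become the same graph.

(b) The closure is closed by Lemma 5(c), and its full expansion dominates $G$ by Lemma 6. Suppose $\pi_M(G)\subseteq\pi(J)$. Use Lemma 7 to remove the bidirected outer edges of the closure. Lemma 6 then gives $\mathcal D(G)\subseteq\mathcal D(U(J))$.

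For the converse, suppose an inner edge of a block $\Delta$ is bidirected in $\mathrm{cl}_M(G)$ and directed in $J$. By Lemma 7, we may assume that $J$ has no bidirected outer edge. We will find a walk to which Lemma 9 applies with $H=U(J)$.

*Links.* A **link** is a bidirected walk of $G$ between distinct vertices of $\Delta$ whose interior lies in $({\downarrow}\Delta)\setminus\Delta$. We claim that every interior vertex of a link lies below both ends.

Start at an end $b$. Let $t$ be an interior vertex such that all vertices between $t$ and $b$ lie below $b$. Then $t\leftrightarrow b$ is an outer edge of the closure, by Lemma 5(c). If $b<t$, Lemma 5(d) puts all of $\Delta$ below $t$, which contradicts $t\in{\downarrow}\Delta$. So $t<b$, and the claim follows by induction.

In particular, the ends of a link are siblings in the closure. Call the link **missed** if their edge is directed in $J$.

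*A missed link exists.* The inner edge assumed above comes from a bidirected path of $G$ lying below its upper end. Cut this path at its vertices in $\Delta$. The pieces are links. If none were missed, Lemma 5(b) would make the edge bidirected in $J$.

Choose a missed link with ends $y_0<u$ and with $u$ minimal. Thus $y_0\to u$ in $J$.

*Leaving ${\downarrow}u$.* Take a path $y_0,y_1,\dots,u$ of definite edges. Its penultimate vertex is outside ${\downarrow}u$. Let $y_{l+1}$ be its first vertex outside ${\downarrow}u$. For each $j\le l$, replace the edge $y_j\leftrightarrow y_{j+1}$ by a bidirected path of $G$ inside ${\downarrow}\{y_j,y_{j+1}\}$. Stop the resulting walk at its first vertex $w$ outside ${\downarrow}u$.

The vertex $w$ lies on the last piece, so $w\le y_{l+1}$ and hence $y_l\not\le w$. The walk avoids $u$. Indeed, if $u$ lay on piece $j$, then $u\le y_{j+1}$ or $u\le y_j$. The first case gives $y_j\le y_{j+1}$. The second gives $y_j=u$, so $j\ge1$ and $y_{j-1}\le y_j$. Both are impossible for a definite edge.

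Prefix the missed link. We obtain a bidirected walk $u,b_1,\dots,b_k,w$ of $G$ with every $b_j<u$. Let $y$ be the last $b_j$ with $b_j\not\le w$. By Lemma 5(a), $y$ and $w$ are adjacent. They are incomparable, so their edge is definite.

*The three conditions.* Conditions 2 and 3 of Lemma 9 follow from $b_j<u$, $w\not\le u$ and $y\not\le w$.

For condition 1, a vertex $b_j$ outside $\Delta$ is not a sibling of $u$, because $J$ has no bidirected outer edge. The first $b_j$ in $\Delta$ is $y_0$. Successive ones are equal, or are joined by links with both ends strictly below $u$. By the choice of $u$, those links are not missed. So each $b_j$ in $\Delta$ is joined to $y_0$ by a bidirected walk of $J$ inside ${\downarrow}u$. If it were a sibling of $u$, Lemma 5(b) would give $y_0\leftrightarrow u$ in $J$, which is false.

By Lemma 9, $U(J)$ does not dominate $G$. $\square$

### 6.2 Proof of Theorem 3

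We need to compare graphs that are closed for different reference graphs.

**Lemma 10** *Let $I$ be closed for $M_1$ and $J$ closed for $M_2$.*

*(a) If $\mathcal D(\pi(I))\subseteq\mathcal D(\pi(J))$, then $\pi(I)\subseteq\pi(J)$.*

*(b) If $\pi(I)\subseteq\pi(J)$ and $\pi(J)$ is maximal, then $\pi(J)$ is the pattern of a graph closed for $M_1$, and $\mathcal D(\pi(I))\subseteq\mathcal D(\pi(J))$.*

**Proof:** (a) Suppose $\pi(I)\not\subseteq\pi(J)$. Then for some $u$ the set
$$C=\{y\text{ in the block of }u:\ y\to u\text{ in }J\text{ and }u\ast\!\!\to y\text{ in }I\}$$
is nonempty. It does not contain $u$, so there is a definite edge $y\leftrightarrow w$ with $y\in C$ and $w\notin C$. Here $w\ne u$, since the edge between $y$ and $u$ is not definite.

Suppose $w\to u$ in $J$. As $w\notin C$, we also have $w\to u$ in $I$. If $y<u$ in $M_1$, then $y\leftrightarrow u$ in $I$, and Rule R gives $w\leftrightarrow u$ in $I$. If $u<y$ in $M_1$, then $w<y$ there. Both are contradictions.

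Nor can $J$ have $u\to w$, since $y$ would then be an ancestor of $w$. Lemma 9 therefore applies to the walk $u\ast\!\!\to y\leftrightarrow w$, and $U(J)$ does not dominate $U(I)$.

(b) Let $M_3$ have the inner edges of $M_1$ and the outer edges of $M_2$. A directed inner edge of $J$ is directed the same way in $I$, and so in $M_1$. Hence $U(J)$ follows $M_3$. Its closure for $M_3$ keeps every arrowhead of $J$, so by maximality it has pattern $\pi(J)$. Lemma 7 turns that closure into a graph closed for $M_1$ with the same pattern. Now apply Theorem 1(b) to $U(I)$. $\square$

**Proof of Theorem 3:** Let $G$ be a member, and choose a reference graph $M$ that it follows. Choose a maximal pattern $\pi$ containing $\pi_M(G)$. By Theorem 1(b) and Lemma 10(b),
$$\mathcal D(G)\subseteq\mathcal D(\pi_M(G))\subseteq\mathcal D(\pi).$$
Distinct maximal patterns give incomparable sets by Lemma 10(a). Each of these sets is generated by a member, by Theorem 1(a). $\square$

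### 6.3 Proof of Theorem 4

(a) A class has at most $3^{\binom n2}$ patterns. In Section 4.1, take $k=\lfloor(n-2)/4\rfloor$ and $m=n-2-2k$. By Theorem 3, the basis has $2^{mk}=2^{n^2/8-O(n)}$ models.

(b) By Theorem 3, a greatest member exists exactly when the union $\pi^*$ of all patterns of the class is itself a pattern. We first compute $\pi^*$.

It contains the arrowheads of $P$ on inner edges. A chordal graph has an acyclic orientation without unshielded colliders in which any prescribed vertex is a source, and one can be found in polynomial time. Since reference graphs are closed, $\pi^*$ contains both arrowheads of every free inner edge.

There remain the inner edges between some $y$ and $u$ for which $P$ has an arrowhead only at $u$. By F3, $y$ and $u$ lie in different free components. Choose a reference graph $M$ in which no free edge points into $y$ or $u$. Let $G$ be $M$, read as a model, with the face $\{y,u\}$ added.

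By F1, F2 and Lemma 5(a), $G$ is a member exactly when no nonadjacent pair $a,b$ is joined by a collider path of $G$ inside ${\downarrow}\{a,b\}$. This can be tested in polynomial time. We claim that $\pi^*$ has the arrowhead at $y$ if and only if $G$ is a member.

If $G$ is a member, its closure has that arrowhead. Conversely, suppose some closed graph $J$ has $y\leftrightarrow u$, and suppose $G$ has a forbidden path $a,v_1,\dots,v_r,b$.

Assume its first edge $a\to v_1$ is free. Then $v_1\notin\{y,u\}$. Also $r\ge2$, since otherwise a free edge would lie in an unshielded collider of $M$. So $v_1\leftrightarrow v_2$ is definite. By F3, so is $a\leftrightarrow v_2$, and we can delete $v_1$ from the path. Treat the other end in the same way.

Every interior arrowhead now belongs to $P$ or to the edge $y\leftrightarrow u$. The path is therefore a collider path of $J$. It d-connects $a$ and $b$ in $U(J)$ given ${\downarrow}\{a,b\}\setminus\{a,b\}$, whereas that set separates them in $M$. This contradicts Theorem 1(a) and proves the claim.

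Finally, fix any reference graph $M$. Let $J^*$ have the inner edges given by $\pi^*$ and the outer edges of $M$. If $J^*$ satisfies Rule R, then $\pi^*$ is a pattern, and $U(J^*)$ is a greatest member with IPG $J^*$. Conversely, if $\pi^*$ is a pattern, then Lemma 10(b) with $I=M$, followed by Lemma 7, shows that $J^*$ is closed for $M$. Checking Rule R takes $O(n^3)$ steps. $\square$

## References

[1] R. A. Ali, T. S. Richardson, P. Spirtes and J. Zhang. Towards characterizing Markov equivalence classes for directed acyclic graphs with latent variables. *UAI*, 2005.

[2] M. M. Ansanelli, E. Wolfe and R. W. Spekkens. The observational partial order of causal structures with latent variables. arXiv:2502.07891, 2025.

[3] H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

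[4] B. Desjardins. On the semi-Markov equivalence of causal models. *UAI*, 1998.

[5] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43, 2016.

[6] R. J. Evans. Dependency in DAG models with hidden variables. *UAI*, 2021.

[7] R. J. Evans. Latent-free equivalent mDAGs. *Algebraic Statistics* 14, 2023.

[8] J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics* 16, 2014.

[9] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[10] S. W. Mogensen and N. R. Hansen. Markov equivalence of marginalized local independence graphs. *Annals of Statistics* 48, 2020.

[11] M. Pawłowski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter and M. Żukowski. Information causality as a physical principle. *Nature* 461, 2009.

[12] T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 2003.

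[13] T. S. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics* 30, 2002.

[14] D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18, 2018.

[15] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

[16] P. Spirtes and T. S. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1997.

[17] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[18] J. Zhang. *Causal Inference and Reasoning in Causally Insufficient Systems*. PhD thesis, Carnegie Mellon University, 2006.

[19] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.

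[20] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.
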